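# Substitutability Decides When Decentralization Is Free in Finite LQG Teams with Nondegenerate Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite linear quadratic Gaussian (LQG) teams and ask when the optimal decentralized cost equals the centralized cost or, more generally, the cost of a given partially nested expansion. Substitutability of actions is a known sufficient condition. Assuming that the uncontrolled measurements have a nonsingular covariance, we give a necessary and sufficient condition, with the infimum taken over all measurable strategies. The condition can be checked in polynomial time. It accounts for two uses of substitution: an informed controller can act in place of an uninformed one, or it can send a large signal that others detect and cancel in the cost. The second use may require nonlinear strategies, and the corresponding question for linear strategies is NP-hard. For finite-horizon output feedback with nonsingular noise covariances, decentralization is free for every choice of sensors if and only if each controller alone attains the team's optimal open-loop cost from every state and time.

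## I. Introduction

The optimal cost of a decentralized LQG problem is rarely known, since controllers can signal through the plant and linear strategies need not be optimal [3]. A standard lower bound is obtained by adding information until the problem becomes centralized or partially nested [4], [8]. Several results give sufficient conditions for this bound to be tight. Chu [5] requires that the optimal actions of the expanded problem be computable from the original information. Stochastic nestedness [6] and P-quasiclassical structures [7] make the added information irrelevant. Recent work identifies regulators whose centralized gain is already decentralized [11].

Asghari and Nayyar [1] found a different reason for tightness. If every controller can reproduce the effect of the others on the dynamics and the cost, then local strategies attain the centralized cost. They later extended the idea to partially nested expansions of dynamic teams [2]. Related redundancies underlie internal quadratic invariance [9]. The converse theorem of Lessard and Lall [10] on convexity of closed-loop maps excludes them through an invertibility assumption.

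In this paper we ask for the converse of [1], [2]: *exactly how much substitutability makes decentralization free?* We consider finite teams whose uncontrolled measurements have a nonsingular covariance, and obtain four results.

1. A rank test decides in polynomial time whether the infimum over all measurable strategies equals the partially nested bound. A second test decides whether the bound is attained.
2. The bound is tight for every target in the cost if and only if an open-loop substitutability condition holds.
3. Deciding whether *linear* strategies approach the bound is NP-hard.
4. In the output feedback model of [1], tightness for all sensors is equivalent to equality of optimal open-loop costs.

The main step is the necessity of the rank test. It must cover sequences of discontinuous strategies with unbounded actions, which need not have a limit.

Our construction for sufficiency uses widely spaced signal levels, as do Witsenhausen [3] and Mitter and Sahai [12]. Embedding data in actions at vanishing cost goes back to Bismut [13], where actions are observed without noise; see [14] for recent work on costly signaling through the plant. The hardness proof adapts a network coding reduction of Rasala Lehman and Lehman [15].

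### A. Notation

Expectation is written $\mathbb E$, the Euclidean norm $|\cdot|$, the transpose $A^\intercal$ and the pseudo-inverse $A^\dagger$. The $s$th unit vector is $e_s$. For a set $F$ of actions, $\mathbb R^F$ is the space of action vectors that vanish outside $F$. Thus $N\mathbb R^F$ is the span of the columns of $N$ indexed by $F$.

## II. Cascades of Substitutions

Consider a finite set $\mathcal A$ of scalar actions and scalar measurements $1,\dots,p$. All actions and measurements occur in one fixed order, and the measurements are numbered in that order. An action vector $u$ changes the measurements by $Gu$ and the regulated output by $Nu$. Causality means that $G_{ra}=0$ unless $a$ precedes $r$.

An *information structure* $D=(D_1,\dots,D_p)$ specifies the set $D_s\subseteq\mathcal A$ of actions that may use measurement $s$. All actions in $D_s$ come after $s$.

A vector in $\ker N$ describes a substitution: some actions undo the effect of others on the regulated output. Such a vector may still be visible in the measurements.

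**Definition 1.** An action $a$ *detects* $u$ if $a\in D_r$ for some $r$ with $(Gu)_r\ne0$. A *cascade from $s$* is a vector $u\in\ker N$ such that every action $a$ with $u_a\neq0$ belongs to $D_s$ or detects $u$. The *closure* $\hat D_s$ consists of $D_s$ and all actions that detect some cascade from $s$.

The closure depends only on $G$, $N$ and $D$. To compute it, define for $F\subseteq\mathcal A$

$$
\operatorname{vis}(F)=\{r:(Gu)_r\ne0\text{ for some }u\in\ker N\cap\mathbb R^F\},\qquad 
\Gamma(F)=\bigcup_{r\in\operatorname{vis}(F)}D_r .
$$

Membership in $\operatorname{vis}(F)$ is a rank test, and $\Gamma$ is monotone.

**Lemma 1.**

1. $\hat D_s$ is the largest set $F$ with $F\subseteq D_s\cup\Gamma(F)$. The iteration $F_0=\mathcal A$, $F_{k+1}=D_s\cup\Gamma(F_k)$ reaches it within $|\mathcal A|$ steps.
2. Some $v^{(s)}\in\ker N\cap\mathbb R^{\hat D_s}$ is detected by every action in $\hat D_s\setminus D_s$.
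3. Every action in $\hat D_s$ comes after $s$.
4. If $D_r\subseteq\hat D_s$, then $\hat D_r\subseteq\hat D_s$.

*Proof.* By monotonicity, the sets $F_k$ decrease and contain every $F$ with $F\subseteq D_s\cup\Gamma(F)$. Their limit $F^*=D_s\cup\Gamma(F^*)$ is therefore the largest such set.

Let $u$ be a cascade from $s$, and let $F$ consist of $D_s$ and the actions that detect $u$. Then $u\in\mathbb R^F$, so $F\subseteq D_s\cup\Gamma(F)$. Hence $\hat D_s\subseteq F^*$.

A real vector space is not a finite union of proper subspaces. So some $v\in\ker N\cap\mathbb R^{F^*}$ has $(Gv)_r\ne0$ for all $r\in\operatorname{vis}(F^*)$. It is detected by all of $\Gamma(F^*)$ and is thus a cascade from $s$. This proves parts 1 and 2.

Every action in $\Gamma(\hat D_s)$ is preceded by an action in $\hat D_s$. The earliest action in $\hat D_s$ therefore lies in $D_s$, which gives part 3. For part 4, apply part 1 to $F=\hat D_s\cup\hat D_r$. ∎

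A cascade can be scaled by a large number that encodes measurement $s$. Every participant either knows that number or can read it from a measurement, and the regulated output does not move.

**Example 1.** Let $\Xi_1,\Xi_2$ be independent standard Gaussian variables. Action $U_1$ uses $Y_1=\Xi_1$, while $U_2$ and $U_3$ use $Y_2=U_1+\Xi_2$. The cost is

$$
\mathbb E\big[(U_1-U_2)^2+(U_3-\Xi_1)^2\big].
$$

If $U_1=kY_1$, the best cost is $\frac{k^2}{1+k^2}+\frac1{1+k^2}=1$ for every $k$. However, $(1,1,0)$ is a cascade from measurement 1, so $\hat D_1$ contains all three actions. Theorem 1 below shows that the infimum over all strategies is $0$.

## III. LQG Team Problem

### A. System Model

Let $\Xi$ be a zero-mean Gaussian vector. The measurements and the cost are

$$
Y=Y^\circ+GU,\qquad Y^\circ=H\Xi,\qquad \mathcal J(g)=\mathbb E|M\Xi+NU|^2. \tag{1}
$$

We make the following assumption throughout this section.

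**Assumption 1.** The covariance $\Sigma$ of the uncontrolled measurement vector $Y^\circ$ is positive definite.

A measurement used by several actions is listed only once, so shared measurements and perfect recall are allowed. No rank condition is imposed on $N$.

### B. Information Structure

A strategy $g$ under $D$ chooses each $U_a$ as a Borel function of the measurements $Y_s$ with $a\in D_s$. We write $U=g(Y)$. Individual actions need not have finite moments. A linear strategy has the form $U=KY$ with $Ke_s\in\mathbb R^{D_s}$ for all $s$.

An information structure $\bar D$ is a *partially nested expansion* of $D$ if $D_s\subseteq\bar D_s$ for all $s$ and

$$
a\in\bar D_s,\quad G_{ra}\ne0\quad\Longrightarrow\quad\bar D_r\subseteq\bar D_s. \tag{2}
$$

The centralized structure, in which $\bar D_s$ contains every action after $s$, is one example. We fix an arbitrary partially nested expansion $\bar D$.

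### C. Optimal Strategies

**Problem 1.** Find the infimum $J(D)$ of $\mathcal J(g)$ over all strategies under $D$.

**Problem 2.** Find the infimum $J(\bar D)$ over all strategies under $\bar D$.

Let $J_{\rm lin}(D)$ be the infimum over linear strategies under $D$. Then $J(\bar D)\le J(D)\le J_{\rm lin}(D)$.

Put $\mathcal V_s=N\mathbb R^{\bar D_s}$. Let $\Theta^*$ solve the least squares problem

$$
\min_\Theta\ \mathbb E|M\Xi+\Theta Y^\circ|^2\quad\text{subject to }\Theta e_s\in\mathcal V_s\text{ for all }s. \tag{3}
$$

The solution is unique because $\Sigma\succ0$. The next lemma is a form of the theorem of Ho and Chu [4]. We include a proof because $N$ may be singular.

**Lemma 2.** The value of (3) is $J(\bar D)$, and a linear strategy under $\bar D$ attains it. Every strategy under $\bar D$ satisfies

$$
\mathcal J(g)=J(\bar D)+\mathbb E|NU-\Theta^*Y^\circ|^2. \tag{4}
$$

*Proof.* Regard $U$ as a function of $Y^\circ$. Suppose $b\notin\bar D_s$ uses measurement $r$. Then $r\neq s$, and by (2) no action in $\bar D_s$ enters $Y_r$. By induction along the order, actions outside $\bar D_s$ do not depend on the coordinate $Y^\circ_s$.

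We may assume $\mathbb E|NU|^2<\infty$, since otherwise both sides of (4) are infinite. Let $\Theta Y^\circ$ be the orthogonal projection of $NU$ onto linear functions of $Y^\circ$. Then

$$
\Theta e_s=\mathbb E[NU\,\eta_s],\qquad\eta_s=(\Sigma^{-1}Y^\circ)_s .
$$

The variable $\eta_s$ has mean zero and is independent of $(Y^\circ_r)_{r\ne s}$. The component of $NU$ orthogonal to $\mathcal V_s$ depends only on those coordinates. Hence $\Theta e_s\in\mathcal V_s$.

The remainder $NU-\Theta Y^\circ$ is orthogonal to all linear functions of $\Xi$, because $\mathbb E[\Xi\mid Y^\circ]$ is linear. If $\bar J$ is the value of (3), then

$$
\mathcal J(g)=\bar J+\mathbb E|(\Theta-\Theta^*)Y^\circ|^2+\mathbb E|NU-\Theta Y^\circ|^2
=\bar J+\mathbb E|NU-\Theta^*Y^\circ|^2 .
$$

Finally, choose $Q$ with $NQ=\Theta^*$ and $Qe_s\in\mathbb R^{\bar D_s}$. The matrix $QG$ is nilpotent, and by (2) it maps each $\mathbb R^{\bar D_s}$ into itself. So $K=\sum_{k\ge0}(-QG)^kQ$ is a linear strategy under $\bar D$. It produces $U=QY^\circ$ and attains $\bar J$. ∎

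### D. Main results

For a matrix $\Theta$, consider the two conditions

$$
\Theta e_s\in(N+\Theta G)\,\mathbb R^{D_s}\quad\text{for all }s, \tag{5}
$$

$$
\Theta e_s\in(N+\Theta G)\,\mathbb R^{\hat D_s}\quad\text{for all }s. \tag{6}
$$

**Theorem 1.** Under Assumption 1, the following hold.

1. $J(D)=J(\bar D)$ if and only if $\Theta^*$ satisfies (6).
2. Some strategy under $D$ attains $J(\bar D)$ if and only if $\Theta^*$ satisfies (5). In that case a linear strategy attains it.
3. If $\Theta^*$ violates (5), then $\mathbb E|U|^2\to\infty$ along every sequence of strategies under $D$ whose costs tend to $J(\bar D)$.

For rational matrices and covariances, both conditions can be checked in polynomial time.

*Proof outline.* Condition (5) says that the actions with access to a measurement can produce the response it calls for. Cascades deliver the measurement to $\hat D_s$ at vanishing cost, so (6) suffices for the infimum. For necessity, we shift one measurement and adjust the later noise to hide the shift wherever a bounded adjustment does so. The measurements where it cannot be hidden reveal a cascade. Section III-E gives the details.

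**Remark 1.** If $N$ has full column rank, there are no substitutions and $\hat D=D$. The bound is then tight only when the optimal actions of Problem 2 can already be generated linearly under $D$.

The next theorem removes the dependence on the target $M\Xi$.

**Theorem 2.** Fix all data except $M$, and let Assumption 1 hold. Then $J(D)=J(\bar D)$ for every $M$ if and only if

$$
N\mathbb R^{\hat D_s}=N\mathbb R^{\bar D_s}\quad\text{for all }s. \tag{7}
$$

If (7) holds with $D_s$ in place of $\hat D_s$, then also $J_{\rm lin}(D)=J(\bar D)$ for every $M$.

Thus the actions that know a measurement, or can learn it through a cascade, must jointly substitute for those that receive it in the expansion.

**Remark 2.** The assumption in [2] asks a single team member to substitute in both the cost and the observations. Under Assumption 1, Theorem 2 shows that substitution by a group, in the cost alone, suffices for equality of the infima. Attainment, which is part of the conclusion in [2], can then fail. For example, keep only $U_1,U_2$ in Example 1 and use the cost $\mathbb E(U_1+U_2-\Xi_1+\Xi_2)^2$. The strategy $U_1=kY_1$, $U_2=-(1-1/k)Y_2$ has cost $1/k^2$. But $\Theta^*=[1\ \ {-1}]$ and $N+\Theta^*G=[0\ \ 1]$, so (5) fails.

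Unless P = NP, part 1 of Theorem 1 has no polynomial-time counterpart for linear strategies.

**Theorem 3.** It is NP-hard to distinguish $J_{\rm lin}(D)=0$ from $J_{\rm lin}(D)\ge\frac12$, even among teams that satisfy Assumption 1 and have $J(D)=J(\bar D)=0$.

**Remark 3.** Assumption 1 cannot be dropped from Theorem 1. Let $U_1$ use $Y_1=\Xi_1$, let $U_2$ use the noiseless measurement $Y_2=U_1$, and take the cost $\mathbb E[U_1^2+(U_2-\Xi_1)^2]$. There is no nonzero cascade and (6) fails. Yet $U_1=\epsilon Y_1$, $U_2=Y_2/\epsilon$ has cost $\epsilon^2$.

### E. Proof of Theorem 1

We work with an arbitrary matrix $\Theta$ and strategies under $D$. Define

$$
\tilde N=N+\Theta G,\qquad\mathcal E(g)=\mathbb E|NU-\Theta Y^\circ|^2 .
$$

Since $Y^\circ=Y-GU$,

$$
NU-\Theta Y^\circ=\tilde NU-\Theta Y. \tag{8}
$$

Call a map of $\mathbb R^p$ a *shear* if it adds to each coordinate a Borel function of the preceding coordinates. A shear is a Borel bijection, and it preserves Lebesgue measure by Fubini's theorem.

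**Lemma 3.** If (5) holds, some linear strategy has $\mathcal E(g)=0$. If any strategy has $\mathcal E(g)=0$, then (5) holds.

*Proof.* Under (5), choose $K$ with $\tilde NK=\Theta$ and $Ke_s\in\mathbb R^{D_s}$, and use (8).

Conversely, let $\mathcal E(g)=0$. The shear $y\mapsto y-Gg(y)$ takes $Y$ to $Y^\circ$, so $Y$ has a positive density. By (8), $\tilde Ng(y)=\Theta y$ for Lebesgue-almost every $y$. Choose $y$ such that this holds at both $y$ and $y+e_s$. Subtracting gives (5), because $g(y+e_s)-g(y)\in\mathbb R^{D_s}$. ∎

**Lemma 4.** If (6) holds, then $\inf_g\mathcal E(g)=0$.

*Proof.* Choose $K$ with $\tilde NK=\Theta$ and $Ke_s\in\mathbb R^{\hat D_s}$.

*Step 1: a quantized reference system.* For a positive integer $m$, let $q$ round toward zero onto the grid $\{j/m:j\in\mathbb Z,\ |j|\le m^2\}$. Then $|q(x)|\le|x|$ and $|q(x)-x|\le(1+x^2)/m$. Applying $q$ coordinatewise, define

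$$
\tilde Y=Y^\circ+G\tilde U,\qquad\tilde U=Kq(\tilde Y).
$$

By part 3 of Lemma 1, $GK$ is strictly lower triangular. So this system is well defined, and $|\tilde Y|\le c|Y^\circ|$ with $c$ independent of $m$. As in (8),

$$
\mathbb E|N\tilde U-\Theta Y^\circ|^2=\mathbb E|\Theta(q(\tilde Y)-\tilde Y)|^2=O(m^{-2}). \tag{9}
$$

*Step 2: implementation under $D$.* Fix $m$ and put $j_s=m\,q(\tilde Y_s)$. Let $v^{(s)}$ be as in Lemma 1. For large $\lambda$, we aim to produce

$$
U=\sum_{s=1}^p j_s\Big(\frac1mKe_s+\lambda^sv^{(s)}\Big). \tag{10}
$$

These actions would give $NU=N\tilde U$ and

$$
Y_r=\tilde Y_r+\sum_{s\in S_r}\lambda^sj_s\,(Gv^{(s)})_r,\qquad S_r=\{s:(Gv^{(s)})_r\ne0\}. \tag{11}
$$

For two different tuples $(j_s)_{s\in S_r}$, the sums in (11) differ by a nonzero polynomial in $\lambda$ with no constant term. There are finitely many tuples. Hence there is $\kappa>0$ such that, for all $r$ and all large $\lambda$, the sums are more than $2\kappa\lambda$ apart.

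Decode $Y_r$ by selecting the nearest sum, with ties broken in a fixed way. This gives estimates of $j_s$ for $s\in S_r$. Applying $mq$ to the residual gives an estimate of $j_r$.

Coordinate $a$ of (10) involves $j_s$ only if $a\in\hat D_s$. If $a\in D_s$, the action estimates $j_s$ from $Y_s$. Otherwise it detects $v^{(s)}$, so it can estimate $j_s$ from one of its measurements $Y_r$ with $s\in S_r$. Let each action evaluate (10) with its own estimates. This is a strategy under $D$.

On the event $c|Y^\circ|<\kappa\lambda$, induction along the order shows that all estimates are correct, so $NU=N\tilde U$. On the complement, $|U|\le C\lambda^p$ for a constant $C$, since all estimates are bounded by $m^2$. The Gaussian tail of $Y^\circ$ makes the contribution of the complement to $\mathcal E$ vanish as $\lambda\to\infty$. Now let $m\to\infty$ in (9). ∎

**Lemma 5.** If $\mathcal E(g^k)\to0$ for a sequence of strategies, then (6) holds. If in addition $\mathbb E|U|^2$ is bounded along the sequence, then (5) holds.

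*Proof.* We prove (6) by backward induction on $s$. Fix $s$ and assume the inclusion in (6) for all $r>s$.

*Step 1: perturbed runs.* Let $(y,u)$ be the run of $g^k$ when $Y^\circ=w$. For a set $\mathcal P\subseteq\{s+1,\dots,p\}$, we construct another input $w'$ together with its run $(y',u')$. Write $\Delta$ for primed minus unprimed quantities. When measurement $r$ is reached, $d_r=(G\Delta u)_r$ is already determined. Set

$$
w'_r=\begin{cases}w_r,&r\in\mathcal P,\\ w_r+\mathbf 1_{\{r=s\}}-d_r,&r\notin\mathcal P.\end{cases} \tag{12}
$$

The map $\Phi^k_{\mathcal P}:w\mapsto w'$ is a shear. We have $d_r=0$ for $r\le s$, and

$$
\Delta y=e_s+\sum_{r\in\mathcal P}d_re_r,\qquad
\Delta u\in\mathbb R^F,\quad F=D_s\cup\bigcup_{r\in\mathcal P}D_r. \tag{13}
$$

The second statement holds because actions outside $F$ see unchanged measurements.

*Step 2: choice of a base point.* The density of $Y^\circ$ is bounded below on every ball. By Markov's inequality, there is a sequence $\rho_k\to\infty$ such that the Lebesgue measure of

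$$
\mathcal B_k=\{w:|w|\le\rho_k,\ |Nu^k(w)-\Theta w|>1/\rho_k\}
$$

tends to zero. Here $u^k(w)$ is the action vector in the run of $g^k$ at $w$.

There are finitely many sets $\mathcal P$, and each $\Phi^k_{\mathcal P}$ preserves measure. For large $k$ we can therefore choose $w^k\in[0,1]^p$ such that

$$
w^k\notin\mathcal B_k,\qquad\Phi^k_{\mathcal P}(w^k)\notin\mathcal B_k\quad\text{for every }\mathcal P. \tag{14}
$$

*Step 3: choice of $\mathcal P$.* Consider $r=s+1,\dots,p$ in turn. The value $d^k_r$ at the base point $w^k$ depends only on which earlier measurements have been placed in $\mathcal P$. Pass to a subsequence along which either $|d^k_r|\to\infty$ or $d^k_r$ is bounded. Place $r$ in $\mathcal P$ in the first case only.

With this choice, $\Delta w^k$ is bounded by (12). So both inputs eventually lie in the ball of radius $\rho_k$. By (14) and (8),

$$
N\Delta u^k-\Theta\Delta w^k=\tilde N\Delta u^k-\Theta\Delta y^k\longrightarrow0. \tag{15}
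$$

*Step 4: extraction of a cascade.* By (15), $N\Delta u^k$ is bounded. Write $\Delta u^k=n^k+b^k$, where $n^k\in\ker N\cap\mathbb R^F$ and $b^k$ lies in the orthogonal complement of that subspace within $\mathbb R^F$. Since $N$ is injective on the complement, $b^k$ is bounded.

For $r\in\mathcal P$, it follows that $|(Gn^k)_r|\to\infty$, so $r\in\operatorname{vis}(F)$. Thus $F\subseteq D_s\cup\Gamma(F)$. Lemma 1 gives $F\subseteq\hat D_s$, and then $\hat D_r\subseteq\hat D_s$ for every $r\in\mathcal P$.

By the induction hypothesis, $\Theta e_r\in\tilde N\mathbb R^{\hat D_s}$ for $r\in\mathcal P$. By (13) and (15),

$$
\Theta e_s=\lim_k\Big(\tilde N\Delta u^k-\sum_{r\in\mathcal P}d^k_r\,\Theta e_r\Big).
$$

Every term of this sequence lies in the closed subspace $\tilde N\mathbb R^{\hat D_s}$. This proves (6).

*Step 5: bounded actions.* Suppose that $\mathbb E|U|^2\le C$ along the sequence. Fix $s$ and take $\mathcal P=\emptyset$. Let $\omega$ be uniform on $[0,1]^p$, and put $\omega^k=\Phi^k_\emptyset(\omega)$. We show by induction on the coordinates that the sequence $\omega^k$ is tight.

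Suppose that the coordinates $\omega^k_{<r}$ preceding $r$ are tight. Their joint density is at most $1$, since they are a shear of $\omega_{<r}$. Any action $a$ preceding $r$ is a function of those coordinates. For each bounded set $\Omega$,

$$
\Pr\big(\omega^k_{<r}\in\Omega,\ |u^k_a(\omega^k)|>L\big)\le C_\Omega\,C/L^2,
$$

because the density of $Y^\circ_{<r}$ is bounded below on $\Omega$. Hence $u^k_a(\omega^k)$ is tight, and so is $u^k_a(\omega)$ by the same argument. By (12), $\omega^k_r$ is tight.

Some fixed ball therefore contains $\omega^k$ with probability at least $\frac12$ for every $k$. For large $k$, we can choose $w^k$ satisfying (14) with $\Phi^k_\emptyset(w^k)$ in that ball. Then (15) holds with $\Delta y^k=e_s$ and $\Delta u^k\in\mathbb R^{D_s}$. This proves (5). ∎

Parts 1–3 of Theorem 1 follow from (4) and Lemmas 3–5 with $\Theta=\Theta^*$. For the complexity claim, (3) is a rational least squares problem of polynomial size. The closures, and then (5) and (6), require polynomially many rank computations. ∎

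### F. Proof of Theorem 2

We first show that $\hat D_s\subseteq\bar D_s$. Otherwise, let $b$ be the earliest action in $\hat D_s\setminus\bar D_s$. By Lemma 1, $b\in D_r$ for some $r$ with $G_{ra}\ne0$ and $a\in\hat D_s$. Since $a$ precedes $b$, it lies in $\bar D_s$. Then (2) gives $b\in\bar D_s$, a contradiction.

Suppose the costs agree for every $M$. Given $v\in\mathcal V_s$, take $M=-ve_s^\intercal H$, so that $\Theta^*=ve_s^\intercal$. Actions in $\hat D_s$ come after $s$, so $\Theta^*G$ vanishes on $\mathbb R^{\hat D_s}$. Condition (6) gives $v\in N\mathbb R^{\hat D_s}$, which proves (7).

Conversely, assume (7) and fix $M$. If $a\in\bar D_s$, then $\Theta^*Ge_a=\sum_rG_{ra}\Theta^*e_r$ lies in $\mathcal V_s$ by (2). Thus $N+\tau\Theta^*G$ maps $\mathbb R^{\hat D_s}$ into $\mathcal V_s$ for every real $\tau$. This map is onto at $\tau=0$. Its minors are polynomials in $\tau$, so it is onto for all but finitely many $\tau$.

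Outside a finite set of values of $\tau$, the matrix $\tau\Theta^*$ therefore satisfies (6). Lemma 4 and (4) give

$$
J(D)\le J(\bar D)+(1-\tau)^2\,\mathbb E|\Theta^*Y^\circ|^2 .
$$

Let $\tau\to1$. The last assertion follows in the same way, with $D_s$ in place of $\hat D_s$ and Lemma 3 in place of Lemma 4. ∎

### G. Proof of Theorem 3

We use the variable and clause gadgets of [15]. Take a 3-SAT formula with three distinct variables in each clause. For each literal $\ell$, let $X_\ell$ be an independent standard Gaussian measurement. The team has three kinds of actions.

- Each variable has one action, which uses the measurements of its two literals.
- Each clause has two helper actions, which use all of $X$.
- Each clause $c$ has three final actions $U_{c,\ell}$, one for each literal $\ell\in c$.

Every variable action and helper action is measured once, with independent standard Gaussian noise. The final actions of a clause use five of these measurements: those of its three variables and its two helpers. The cost is $\sum_c\sum_{\ell\in c}\mathbb E(U_{c,\ell}-X_\ell)^2$. Assumption 1 holds.

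The unit vector of a helper is a cascade from each $X_\ell$. So the closure for $X_\ell$ contains all final actions. The matrix $\Theta$ defined by $\Theta Y^\circ=(X_\ell)_{c,\,\ell\in c}$ satisfies $\Theta G=0$ and hence (6). By Lemma 4, $J(D)=0$, and so $J(\bar D)=0$.

Suppose the formula is satisfiable. Let each variable action send $kX_\ell$ for its true literal $\ell$. Let the helpers of each clause send $kX_\ell$ for its false literals, of which there are at most two. Dividing the measurements by $k$ gives cost $O(k^{-2})$. Hence $J_{\rm lin}(D)=0$.

Suppose it is unsatisfiable, and fix a linear strategy. The action of variable $i$ is a multiple of $x_i^\intercal X$, where $x_i$ is a unit vector in the coordinate plane of its two literals. For each variable, declare true one literal $\ell$ with $(x_i^\intercal e_\ell)^2\ge\frac12$. Some clause has three false literals $\ell_1,\ell_2,\ell_3$.

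In the plane containing $e_{\ell_j}$, choose a unit vector $f_j$ orthogonal to the corresponding $x_i$. Then $(f_j^\intercal e_{\ell_j})^2\ge\frac12$. Some unit vector $f=\sum_{j=1}^3\beta_jf_j$ is orthogonal to the coefficient vectors of both helpers of this clause. So $f^\intercal X$ is uncorrelated with its three final actions. By the Cauchy–Schwarz inequality, the clause costs at least

$$
\sum_j(f^\intercal e_{\ell_j})^2=\sum_j\beta_j^2\,(f_j^\intercal e_{\ell_j})^2\ge\tfrac12 .\qquad∎
$$

## IV. LQG Problem with Output Feedback

### A. System Model

We now take the model of [1], without its substitutability assumption. There are $n$ controllers, and

$$
X_{t+1}=AX_t+\sum_{i=1}^nB^iU^i_t+W_t,\qquad Y^i_t=C^iX_t+V^i_t .
$$

Write $B=[B^1\ \cdots\ B^n]$, and let $U_t$, $V_t$ and $C$ be the stacked actions, noises and sensor matrices. The cost is $\mathbb E\sum_{t=1}^T|M_xX_t+N_uU_t|^2$. The variables $X_1$, $W_t$, $V_t$ are mutually independent, zero-mean and Gaussian, with positive definite covariances $\Sigma_x$, $\Sigma_w$, $\Sigma_v$.

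**Problem 3.** Minimize the cost when controller $i$ knows $Y^i_{1:t}$ and $U^i_{1:t-1}$ at time $t$.

**Problem 4.** Minimize the cost when every controller knows $Y_{1:t}$ and $U_{1:t-1}$ at time $t$.

In both problems, the known past actions are functions of the known measurements. Stacking over time therefore gives instances of Problems 1 and 2. Assumption 1 holds because $\Sigma_v\succ0$. It also holds for the local state feedback model of [1] when $\Sigma_x,\Sigma_w\succ0$. Thus Theorem 1 decides whether the two optimal costs agree, in time polynomial in $T$ and the size of the rational data.

### B. Main results

Let $x^\intercal P_tx$ be the optimal open-loop cost of the noise-free system over times $t,\dots,T$, starting from $x_t=x$. Let $x^\intercal P^i_tx$ be the same cost when only controller $i$ acts, and let $K^i_t$ be optimal state feedback gains for that single-controller problem. Clearly $P^i_t\succeq P_t$.

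Let $L_t=[L^1_t\ \cdots\ L^n_t]$ be the centralized Kalman gain. We use the local statistics introduced in [1]:

$$
S^i_1=L^i_1Y^i_1,\qquad S^i_{t+1}=(I-L_{t+1}C)(AS^i_t+B^iU^i_t)+L^i_{t+1}Y^i_{t+1}. \tag{16}
$$

**Theorem 4.** Fix $A,B,M_x,N_u$ and $T$. Problems 3 and 4 have the same optimal cost for all sensor matrices and all positive definite covariances if and only if

$$
P^i_t=P_t\quad\text{for all }i\text{ and }t. \tag{17}
$$

In that case $U^i_t=K^i_tS^i_t$ is optimal in Problem 3.

The assumption of [1] implies (17), but (17) is strictly weaker. For example, let $N_u=0$ and let every $M_xB^i$ have full row rank. Each controller can then zero the next regulated output, so $P^i_t=P_t=M_x^\intercal M_x$. For a nonzero scalar regulated output, this covers almost every $B$, even though the controllers move the state in different directions.

Cascades also give the optimal cost in cases where only one controller has this ability.

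**Corollary 1.** Let $N_u=0$ and let $M_xB^1$ have full row rank. Suppose each controller $i\ne1$ has an input $u^i$ with $M_xB^iu^i=0$ and $C^1B^iu^i\ne0$. Then the optimal cost of Problem 3 equals the optimal cost when all measurements are shared with a delay of one step.

*Proof.* One-step delayed sharing satisfies (2). Let $s$ be a coordinate of $Y^i_t$. If $t=T$, then $\bar D_s=D_s$, so assume $t<T$.

If $i\ne1$, apply $u^i$ at time $t$, and let controller 1 keep the regulated output at zero using its inputs from time $t+1$ onward. All these later actions detect the signal through $Y^1_{t+1}$. So this is a cascade, and they belong to $\hat D_s$. If $i=1$, they already belong to $D_s$.

These actions can produce arbitrary regulated outputs at times $t+2,\dots,T$. They therefore substitute for all actions taken after time $t$. The other actions in $\bar D_s$ lie in $D_s$. Thus (7) holds. ∎

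### C. Proof of Theorem 4

Put $P_{T+1}=P^i_{T+1}=0$, and define

$$
R_t=N_u^\intercal N_u+B^\intercal P_{t+1}B,\qquad K_t=-R_t^\dagger(N_u^\intercal M_x+B^\intercal P_{t+1}A).
$$

Completion of squares gives

$$
|M_xx+N_uu|^2+(Ax+Bu)^\intercal P_{t+1}(Ax+Bu)=x^\intercal P_tx+|R_t^{1/2}(u-K_tx)|^2. \tag{18}
$$

Let $Z_t$ be the centralized state estimate and $\Sigma_t$ its error covariance. Let $\Psi_t$ be the covariance of the filter correction $Z_t-AZ_{t-1}-BU_{t-1}$, with $\Psi_1$ the covariance of $Z_1$. By (18) and the standard separation argument [16], every linear centralized strategy has cost

$$
\sum_{t=1}^T\Big[\operatorname{tr}(M_x\Sigma_tM_x^\intercal)+\operatorname{tr}(P_t\Psi_t)+\mathbb E|R_t^{1/2}(U_t-K_tZ_t)|^2\Big]. \tag{19}
$$

Linear strategies are optimal in Problem 4 by Lemma 2. So the first two terms of (19) give its optimal cost.

Assume (17). Let $E^i$ insert the action of controller $i$ into an otherwise zero action vector. At $u=E^iK^i_tx$, the left side of (18) equals $x^\intercal P^i_tx=x^\intercal P_tx$. Hence $R_t^{1/2}(E^iK^i_t-K_t)=0$.

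As observed in [1], summing (16) over $i$ gives the Kalman recursion, so $Z_t=\sum_iS^i_t$. This identity does not use substitutability. Under $U^i_t=K^i_tS^i_t$,

$$
R_t^{1/2}(U_t-K_tZ_t)=\sum_iR_t^{1/2}(E^iK^i_t-K_t)S^i_t=0 .
$$

By (19), these strategies attain the centralized cost.

Conversely, fix $i$. Take $C^i=I$, $C^j=0$ for $j\ne i$, and identity covariances. Giving controller $i$ the measurements of all the others yields a partially nested expansion. By Lemma 2, it has an optimal strategy with $U=QY^\circ$, in which each controller $j\ne i$ uses only its noise $V^j$.

These noises are independent of the other primitive variables, so deleting their columns from $Q$ does not increase the cost. Only controller $i$ then acts. The optimal cost of Problem 3 is therefore at least that of controller $i$ alone.

That single-controller problem has the same $\Sigma_t$ and $\Psi_t$ as Problem 4. By (19), equality of the costs in Problems 3 and 4 forces

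$$
\sum_t\operatorname{tr}\big((P^i_t-P_t)\Psi_t\big)\le0 .
$$

Here $\Psi_t=\Pi_t(\Pi_t+I)^{-1}\Pi_t\succ0$, where $\Pi_t\succeq I$ is the prediction error covariance. Since $P^i_t\succeq P_t$, we obtain (17). ∎

## V. Concluding Remarks

For finite LQG teams with nondegenerate measurements, we determined when the centralized or partially nested lower bound is tight. After the information structure is closed under cascades of substitutions, a linear feasibility test gives the answer for all measurable strategies. The corresponding decision problem for linear strategies is NP-hard. Our results do not give the optimal cost when the test fails. They also do not cover degenerate measurements, where signals of vanishing size provide another way to communicate.
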